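# The Exact Strength of Cyclic Equational Reasoning over an Arithmetic Prelude

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which equations can be proved in CycleQ, the four-rule cyclic calculus of Jones, Ong and Ramsay, when lemmas are unrestricted and global correctness is checked by the size-change principle. We assume that the program contains a small prelude: addition, multiplication and truncated subtraction and, for each other datatype, a conditional, an equality test and a numerical encoding. The calculus then proves exactly the equations that follow by structural induction on universal formulas. For first-order programs whose termination is provable in IΣ₁, it proves exactly the first-order equations whose correctness is provable in IΣ₁, so primitive recursive auxiliary functions can always be eliminated. Over the three arithmetic functions alone, proofs that trace k ≥ 1 variables at a time match the k-th level of the Grzegorczyk hierarchy of theories, starting from elementary arithmetic. Finally, we give a higher-order program for which an auxiliary function is indispensable.

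## 1 Introduction

An inductive proof about a functional program often mentions something that the program does not. Consider list rotation, where `snoc` adds an element to the end of a list:

```
rot 0     xs          = xs
rot (S n) Nil         = Nil
rot (S n) (Cons x xs) = rot n (snoc xs x)
```

The usual proof of `rot (len xs) xs ≐ xs` goes through the lemma `rot (len xs) (xs ++ ys) ≐ ys ++ xs`. If the program does not define `++`, the prover must invent both a lemma and a recursive function. Theory exploration [9] addresses the first task by enumerating equations over the given signature, but it does not address the second.

Jones, Ong and Ramsay [17] introduced CycleQ, a cyclic calculus whose only judgements are unconditional equations. They regard conditional reasoning and lemma discovery as features to be added separately, and they propose coupling their prover with theory exploration. They also conjecture that, with unrestricted lemmas, the calculus subsumes structural induction. Behind these proposals lies a basic question: what could CycleQ prove if it always had the right lemmas?

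### 1.1 Lemmas and Auxiliary Functions

We answer this question for programs that contain a prelude depending only on their datatype declarations. For programs over the natural numbers, the prelude is just the seven rules for addition, multiplication and truncated subtraction.

The calculus has no connectives, no quantifiers and no way to define functions. Nevertheless, for a first-order program with the prelude, it proves every first-order equation whose total correctness is provable in IΣ₁, that is, arithmetic with Σ₁-induction. The converse holds if IΣ₁ proves that the program terminates. For these programs, enumerating lemmas over the existing signature is therefore as powerful as inventing arbitrary primitive recursive functions as well. In particular, with the prelude, the rotation law has a proof that never mentions `++`.

The reason is that a cycle can carry out a computation. The variables of a lemma hold the state, an arithmetic condition records an invariant, and the back edge performs a step.

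### 1.2 Counting Traced Variables

The size-change condition allows several variables to share responsibility for a cycle. We show that their number measures logical strength exactly. Over the arithmetic prelude, one traced variable gives elementary arithmetic, and each further variable gives one more level of the Grzegorczyk hierarchy.

For example, the irrationality of √2 can be written as an equation over the prelude. It is not provable by quantifier-free induction [24], but it is a theorem of elementary arithmetic, so it has a cyclic proof with one traced variable.

### 1.3 Higher-Order Programs

Auxiliary functions cannot be eliminated in general. We give two ways of computing the parity of a predicate on an interval whose equivalence has no proof, whatever lemmas and first-order functions are supplied. One further higher-order function makes it provable.

**Contributions.** For programs containing the prelude, and for proofs with variable traces:

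- We show that cyclic equational reasoning proves the same equations as structural induction on universal formulas (Theorem 4.6). This establishes the conjecture of [17] for such formulas, along with its converse. The simulation fails for induction on ∀∃ formulas (Corollary 6.5).
- For first-order programs that terminate provably in IΣ₁, we identify the strength of the calculus as that of IΣ₁, and we eliminate auxiliary functions of the same kind (Theorem 5.2 and Corollary 5.3).
- Over the arithmetic prelude alone, we determine the exact strength of k traced variables for every k ≥ 1 (Theorem 6.4).
- We show that elimination fails for higher-order programs (Theorem 7.1).

These results concern the calculus with arbitrary lemmas. They do not describe the lemma-free search of the CycleQ tool, and the lemmas we construct can be very large.

**Outline.** Section 2 fixes the setting. Section 3 derives conditional reasoning, and Section 4 compares cyclic proofs with structural induction. Section 5 eliminates auxiliary functions, Section 6 counts traced variables, and Section 7 gives the higher-order counterexample. Section 8 discusses related work.

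## 2 Preliminaries

As in [17], **terms** are simply typed and are built by application from variables, first-order constructors and defined symbols. There is no λ-abstraction. A **program** R consists of a finite signature and finitely many rules f p̄ → r. The p̄ are constructor patterns, both sides have a datatype as their type, and the variables of r occur in p̄.

*Remark (Assumptions).* Programs are left-linear, non-overlapping, exhaustive and terminating. Every datatype, and every argument type of a symbol, has a closed term. We only use variables whose types have closed terms, since a lemma with any other variable could not be instantiated.

A program is **first-order** if all arguments of its symbols have datatypes as their types. An equation is first-order if all its variables do.

**Definition 2.1.** The **arithmetic program** 𝒜 has the single datatype Nat, with constructors 0 and S, and the following rules.

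```
0 + y → y        S x + y → S (x + y)
0 · y → 0        S x · y → y + x · y
x ∸ 0 → x        0 ∸ S y → 0          S x ∸ S y → x ∸ y
```

Write ⟨a,b⟩ for the injective pairing (a+b)² + a. A program **contains the prelude** if it contains 𝒜 and, for every other datatype, with constructors c₁, c₂, …, the following rules.

```
if(0, x, y) → x                  if(S z, x, y) → y
dif(cⱼ x̄, cⱼ ȳ) → dif(x₁,y₁) + … + dif(xₙ,yₙ)
dif(cᵢ x̄, cⱼ ȳ) → 1              (i ≠ j)
code(cⱼ x̄) → S ⟨j, ⟨code x₁, … ⟨code xₙ, 0⟩ …⟩⟩
```

An empty sum is 0. At type Nat these three names are abbreviations:

- if(z,x,y) is (1∸z)·x + (1∸(1∸z))·y;
- dif(x,y) is (x∸y) + (y∸x);
- code x is x.

*From now on, every program contains the prelude.*

An **equation** Γ ⊢ M ≐ N is an unordered pair of terms of the same datatype over an environment Γ. A **preproof** is a finite graph of equations in which every vertex is justified from its premises by one of the four rules of [17]:

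- **(Refl)** Γ ⊢ M ≐ M has no premises.
- **(Reduce)** Γ ⊢ M ≐ N follows from Γ ⊢ M′ ≐ N′ if M and N reduce to M′ and N′ in zero or more steps.
- **(Subst)** Γ ⊢ C[Mθ] ≐ P follows from the *lemma* Δ ⊢ M ≐ N and the *continuation* Γ ⊢ C[Nθ] ≐ P. Here θ maps the variables of Δ to terms over Γ.
- **(Case)** Γ, x:d ⊢ φ follows from the equations Γ, x̄ ⊢ φ[c x̄/x], one for each constructor c of d.

Along an edge to a lemma, a variable x **passes** to each y with θ(y) = x. Along a (Case) edge, the analysed variable passes to each new variable, and this is a **progress point**. On edges that do not lead to a lemma, all other variables pass to themselves. A **trace** along a path is a sequence of variables, each passing to the next.

**Definition 2.2.** A **proof** is a preproof in which every infinite path has a suffix carrying a trace with infinitely many progress points.

A proof has **width k** if we can choose a set of vertices meeting every cycle, called *checkpoints*, and *mark* at most k variables at each, so that these traces can be chosen to use marked variables at all checkpoints.

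This notion of proof is the decidable one that CycleQ checks with size-change graphs [17, 20]. A proof whose environments have at most k variables has width k.

*Remark (Local soundness).* Take any structure that satisfies the rules of R and in which every element of a datatype is a constructor application. A **counterexample** is a vertex together with an assignment that falsifies its equation. By inspection of the rules, every counterexample has a **successor**, which is a counterexample at a premise. A variable that passes without progress keeps its value. At a progress point, its value is replaced by an immediate component.

We use the following theories of arithmetic [15].

- PA⁻ is the theory of non-negative parts of discretely ordered commutative rings. With S and ∸ in the language, and x ≤ y read as x∸y = 0, it is universal.
- IE₁ and IΣ₁ add induction, with parameters, for bounded existential formulas and for Σ₁ formulas respectively.
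- EA = EA₁ is elementary arithmetic, IΔ₀ + exp. Put e₁(x) = 2ˣ, and let eₖ₊₁(x) be the result of applying eₖ to x, x times. Then EAₖ₊₁ adds to EAₖ that eₖ₊₁ is total.

An *existential* or *universal* formula always has a quantifier-free matrix. Let Pell(a,b,u,v) be the bounded existential formula

  u ≤ v ∧ u² + v² = 2auv + 1 ∧ u ≡ b (mod a−1) ∧ v ≡ b+1 (mod a−1),

and let E be the sentence ∀a≥2 ∀b ∃u,v Pell(a,b,u,v). We rely on four published results.

- **(F1)** Every Σ₁ formula is equivalent in EA to an existential formula (Gaifman and Dimitracopoulos [12]).
- **(F2)** PA⁻ with induction for existential formulas proves IΣ₁, and IE₁ + E proves EA (Kaye [18]).
- **(F3)** Every size-change terminating system has a ranking function which, at each vertex, is a minimum of maxima of lexicographically ordered tuples of variables and constants. It strictly decreases on every transition that respects the size-change graphs (Lee [19]; see also [5]).
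- **(F4)** EAₖ₊₁ proves the consistency of EAₖ [2], and Π₂-induction proves the consistency of IΣ₁ [15].

## 3 Conditional Reasoning

The rule (Case) splits only variables, and a vertex cannot carry assumptions. Our first task is to recover propositional reasoning *without losing any traces*.

We work in many-sorted first-order logic, with a sort for each type under consideration, the symbols of R, and application. Atomic formulas are equations at datatypes.

**Definition 3.1.** An equation is **basic** if it has a proof of width 1. The universal theory U consists of all basic equations, together with 0 ≠ S x and x = 0 ∨ x = S(x∸1).

The rules of R are basic, and so is anything derived from basic equations without further cycles. The equation x+0 ≐ x needs one cycle, and 0∸x ≐ 0 needs one (Case). Hence if(0,x,y) ≐ x and if(S z,x,y) ≐ y are basic at Nat as well as at the other datatypes.

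One (Case) on z now shows that the following are basic, for any context C not containing z:

1. if(z,x,x) ≐ x.
2. if(z, C[if(z,x,y)], w) ≐ if(z, C[x], w), and if(z, w, C[if(z,x,y)]) ≐ if(z, w, C[y]).
3. if(z,z,w) ≐ if(z,0,w), and if(z,w,z) ≐ if(z,w,S(z∸1)).

**Lemma 3.2.** Let φ₁θ₁, …, φₙθₙ and M ≐ N be equations over Γ, and suppose that

  U ⊢ φ₁θ₁ ∧ … ∧ φₙθₙ → M = N.

Then Γ ⊢ M ≐ N is the conclusion of a finite chain of (Subst) steps ending in (Refl). Each lemma in the chain is either basic, or is some φᵢ used with the substitution θᵢ.

*Proof.* Call an equivalence relation on the terms of datatype type over Γ a *congruence* if it is closed under contexts and contains the φᵢθᵢ and all instances of basic equations. It need not be closed under substitution. If the least congruence relates M and N, then a sequence of replacements leads from M to N, and this is the required chain.

Otherwise, take a congruence ≈ that is maximal subject to M ≉ N. For a term t of type Nat, define

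- P ≈₀ Q if if(t,P,W) ≈ if(t,Q,W) for all W;
- P ≈₁ Q if if(t,W,P) ≈ if(t,W,Q) for all W.

Both are equivalence relations containing ≈, and both are closed under contexts. For example, if P ≈₀ Q, then (2) gives

  if(t,C[P],W) ≈ if(t,C[if(t,P,Q)],W) ≈ if(t,C[if(t,Q,Q)],W) ≈ if(t,C[Q],W).

They cannot both relate M and N, because (1) would then give

  M ≈ if(t,M,M) ≈ if(t,N,M) ≈ if(t,N,N) ≈ N.

By maximality, one of them equals ≈. By (3), it follows that t ≈ 0 or t ≈ S(t∸1). Also 0 ≉ S t, since otherwise M ≈ if(0,M,N) ≈ if(S t,M,N) ≈ N.

Extend ≈ to function types by relating terms that are related in every context of datatype type. Application respects this relation. The quotient of the terms over Γ is a model of U in which every φᵢθᵢ holds and M = N fails, a contradiction. ∎

We may therefore use a derived rule:

- **(Conseq)** Γ ⊢ φ follows from Δ₁ ⊢ φ₁, …, Δₙ ⊢ φₙ whenever U ⊢ φ₁θ₁ ∧ … ∧ φₙθₙ → φ. On the i-th edge, x passes to y if θᵢ(y) = x.

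For k ≥ 1, a proof of width k that uses (Conseq) expands to an ordinary proof of width k. Indeed, continuations preserve all variables, and we attach a separate proof for each basic lemma. An infinite path either ends up in one of these separate proofs, or comes from a path of the unexpanded proof and has the same traces.

**Lemma 3.3.** U proves dif(x,y) = 0 ↔ x = y at every datatype. For each quantifier-free formula A there is a term ⌜A⌝, commuting with substitution, such that U ⊢ A ↔ ⌜A⌝ = 0. Moreover, U proves PA⁻.

*Proof.* We use the following form of induction. Take finitely many equations, each with one marked variable, and apply (Case) to that variable and possibly to others. Suppose that every case follows by (Conseq) from instances of the original equations whose marked variable is sent to a variable created by the first (Case). Then all the equations are basic, and so they belong to U.

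In U, a sum is zero exactly when all its summands are. At Nat, dif satisfies the same recursion as at the other datatypes, with some successor in place of 1. Induction therefore gives dif(x,x) ≐ 0.

It also gives if(dif(x,y),x,y) ≐ y, simultaneously at all datatypes. Split x and y. If their dif is a successor, the equation holds. If it is zero, the constructors agree and every dif(xᵢ,yᵢ) is zero, so the hypotheses give xᵢ = yᵢ. These two equations yield the first claim.

For the second claim, put ⌜M = N⌝ = dif(M,N), ⌜¬A⌝ = 1∸⌜A⌝ and ⌜A ∧ B⌝ = ⌜A⌝+⌜B⌝. Our form of induction now applies to all quantifier-free formulas.

The usual inductions give the commutative semiring laws. Induction on z gives (z+x)∸(z+y) = x∸y, and hence cancellation. Induction on x, also splitting y, gives

  x = y + (x∸y) ∨ y = x + (y∸x).

Thus the numbers form the non-negative part of a totally ordered ring, and ∸ is truncated subtraction. The order is discrete because every non-zero number is a successor. ∎

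From now on, a vertex Γ ⊢ A, with A quantifier-free, stands for Γ ⊢ ⌜A⌝ ≐ 0.

## 4 Structural Induction

**Definition 4.1.** The first-order theory Ind(R) consists of the rules of R, the distinctness and injectivity of constructors, and structural induction for universal formulas with parameters. The last scheme takes a universal formula for each datatype and says that, if every constructor preserves these formulas, then they hold everywhere.

This theory allows conditional lemmas, generalised hypotheses, and nested and mutual induction.

### 4.1 Reduction to an Induction Rule

By **exhaustiveness** we mean the axioms saying that each element of a datatype is a constructor application.

**Lemma 4.2.** Ind(R) is equivalent to the rules of R together with PA⁻, exhaustiveness, and induction on Nat for existential formulas. In its models, code is injective on each datatype, and every non-empty existentially definable set of ℓ-tuples of numbers has a lexicographically least element.

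*Proof.* Work first in Ind(R). If a were not a constructor application, induction on x ≠ a would give a ≠ a. The inductions of Lemma 3.3 give PA⁻. If an existential formula Φ satisfies the hypotheses of induction but Φ(n) fails, then universal induction on i gives ¬Φ(n∸i), contradicting Φ(0).

Now work in the second theory. Suppose that an existentially definable set X of numbers contains n but has no least element. Induction on i gives ∃x∈X (x+i ≤ n), which is absurd for i = n+1. For tuples, minimise one coordinate at a time.

Components have smaller codes than the elements they belong to. So a counterexample of least code refutes any failure of structural induction for universal formulas. A least code shared by two different elements of one datatype likewise refutes any failure of injectivity. The constructor axioms follow from the injectivity of code and of pairing. ∎

The **existential induction rule** infers Φ(n) from Φ(0) and Φ(i) → Φ(S i), for existential Φ. All free variables of the premises and conclusion are universally quantified. Let T₀ be U with exhaustiveness. Let Tₖ₊₁ extend Tₖ by all conclusions of the rule whose premises are theorems of Tₖ.

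We need the following standard form of Herbrand's theorem.

**Lemma 4.3.** Let U₀ be a universal theory, and let 𝒮 be a set of sentences ∀p̄ ∃w̄ P with P universal. Suppose that U₀ + 𝒮 proves an existential formula G(z̄). Then

  U₀ ⊢ P₁ ∧ … ∧ Pₘ → G

for some instances Pⱼ = P(t̄ⱼ,w̄ⱼ) of these formulas, where the w̄ⱼ are fresh variables and the t̄ⱼ are terms in z̄, w̄₁, …, w̄ⱼ₋₁.

*Proof.* Build an infinite sequence of such instances that treats every member of 𝒮 at every tuple of terms in z̄ and the w̄ⱼ. If no initial segment suffices, compactness gives a structure and an assignment satisfying U₀, ¬G and all the Pⱼ. These formulas are universal, so they hold in the substructure generated by z̄ and the w̄ⱼ. That substructure also satisfies 𝒮, a contradiction. ∎

The next lemma is a version of Parsons' theorem [22].

**Lemma 4.4.** Every ∀∃ theorem of Ind(R) is a theorem of some Tₖ.

*Proof.* Given an induction formula ∃ȳ A(i,ȳ) and a new parameter n, let J(i,ȳ) be i ≤ n ∧ (i = 0 ∨ A(i,ȳ)). Consider the universal closure of

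  ∃i,ȳ ( J(i,ȳ) ∧ ∀ȳ′ ¬J(S i,ȳ′) ).  (Max)

Over PA⁻, this implies the induction axiom. Under the hypotheses of that axiom, the i supplied by (Max) satisfies ∃ȳ A(i,ȳ), and hence so does S i. This forces i = n.

Let G be an existential formula provable in Ind(R). By Lemma 4.2, we can apply Lemma 4.3 to U, with exhaustiveness and all the sentences (Max) as 𝒮. Put Gⱼ = G ∨ ¬P₁ ∨ … ∨ ¬Pⱼ. These formulas are existential, and U ⊢ Gₘ. It suffices to show that Tₖ ⊢ Gⱼ implies Tₖ₊₁ ⊢ Gⱼ₋₁.

The variables w̄ⱼ do not occur in Gⱼ₋₁, so this is immediate if Pⱼ comes from exhaustiveness. If Pⱼ comes from (Max), then Tₖ proves both premises of the induction rule for Gⱼ₋₁ ∨ ∃ȳ J(i,ȳ). Instantiating its conclusion at i = S n gives Gⱼ₋₁. ∎

### 4.2 Computing with Cycles

A vertex cannot assert that a witness exists. Instead, we build a piece of proof that computes a witness and hands it to whatever comes next.

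Call a sentence ∀x̄ ∃ȳ A(x̄,ȳ), with A quantifier-free, **k-admissible** if the following holds. For every environment Γ, and all quantifier-free Q and terms t̄ over Γ, there is a derivation by (Case) and (Conseq) such that:

- its root is Γ ⊢ Q;
- its only unjustified vertex is Γ, ȳ ⊢ A(t̄,ȳ) → Q, with ȳ fresh;
- its infinite paths satisfy the condition for width k;
- each variable of Γ passes to itself along every edge.

We call such a derivation a **gadget**, and its unjustified vertex the **exit**.

**Lemma 4.5.** Every ∀∃ theorem of Tₖ is k-admissible. Consequently, for k ≥ 1, every equation provable in Tₖ has a proof of width k.

*Proof.* The first claim follows by induction on k from three constructions.

*Logical consequence.* Suppose that ∀x̄ ∃ȳ A follows from U and some k-admissible sentences. Apply Lemma 4.3 and then the ordinary Herbrand theorem, and substitute t̄ for x̄. We obtain quantifier-free instances Pⱼ of those sentences, and terms ū₁, …, ūₙ, with

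  U ⊢ P₁ ∧ … ∧ Pₘ → A(t̄,ū₁) ∨ … ∨ A(t̄,ūₙ).

Put Q₀ = Q and Qⱼ = (Pⱼ → Qⱼ₋₁). Concatenate gadgets leading from Qⱼ₋₁ to Qⱼ. Then justify Qₘ by (Conseq) from the desired exit, instantiated at ū₁, …, ūₙ. Every infinite path eventually stays in one gadget, so the width is k.

*Exhaustiveness.* Derive Γ ⊢ Q by (Conseq) from Γ, x ⊢ x = t → Q, and apply (Case) to x. Each case follows from the exit by (Conseq), with closed terms for the unused witnesses. There are no cycles, so exhaustiveness is 0-admissible.

*The induction rule.* We suppress the parameters t̄. Suppose that

  ∃ȳ A(0,ȳ)  and  ∀i,ȳ ∃ȳ′ (A(i,ȳ) → A(S i,ȳ′))

are k-admissible. Given a term s over Γ, we need a gadget with exit A(s,ȳ) → Q. Introduce the vertex

  Γ, r, i, ȳ ⊢ L,  where L is (r + i = s ∧ A(i,ȳ)) → Q.

From the root Q, the gadget for the first sentence leads to A(0,ȳ) → Q. This follows by (Conseq) from L[s/r, 0/i]. Now apply (Case) to r in L.

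The case L[0/r] follows from the desired exit. In the case L[S r′/r], use the gadget for the second sentence over the environment Γ, r′, i, ȳ. It leads to

  (A(i,ȳ) → A(S i,ȳ′)) → L[S r′/r].

Since U ⊢ S r′ + i = r′ + S i, this follows by (Conseq) from L[r′/r, S i/i, ȳ′/ȳ]. This is the back edge.

Make L a checkpoint with mark r, and add the mark r′ at every checkpoint of the second gadget. A path that visits L infinitely often carries the trace r, r′, …, r′, r, …, which progresses at each visit. Any other infinite path eventually stays in one of the two gadgets. So the width is k+1. All three constructions preserve the variables of Γ.

Finally, suppose that Tₖ proves M = N. Take a gadget for this sentence, with Q also equal to M = N. Its exit Q → Q follows by (Conseq) from no premises, and M ≐ N follows by (Conseq) from its root. ∎

**Theorem 4.6.** Let R be a program of any order that contains the prelude. An equation has a cyclic proof if and only if it is a theorem of Ind(R).

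*Proof.* Lemmas 4.4 and 4.5 turn theorems into cyclic proofs.

Conversely, suppose that a cyclic proof has a counterexample in a model of Ind(R). Measure an element of a datatype by its code, and give functions size 0. Passing to a successor then respects the size-change graphs of the proof.

Take the ranking function of (F3), with its tuples padded to a common length in an order-preserving way. Its graph is definable without quantifiers from <, = and numerals. Its decrease is a true universal statement in that language, and so it holds in every model of PA⁻. Indeed, a finite subset of such a model embeds into ℕ preserving the order and any given finite set of numerals.

The ranks of counterexamples thus form a non-empty existentially definable set with no least element. This contradicts Lemma 4.2. ∎

## 5 Eliminating Auxiliary Functions

The theory Ind(R) still depends on which functions R happens to define. We now remove that dependence. In this section, programs and equations are first-order.

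Call a number **valid** at a datatype if it is the code of a closed constructor term of that datatype. Validity is defined by a primitive recursion that mirrors the rules for code.

A **computation** is a finite sequence of records (f,ā,b), each accompanied by a justification. A justification consists of a rule f p̄ → r and an assignment of numbers to its variables under which p̄ evaluates to ā and r evaluates to b. In this evaluation, constructors act on codes as in Definition 2.1, and defined symbols are evaluated using earlier records.

Write M(ā) ⇓ b for the Σ₁ formula saying that some computation supplies the records needed to evaluate M to b at ā. We define two sentences of arithmetic:

- Tot(R) says that every defined symbol evaluates to a valid result on all valid arguments.
- Corr(M ≐ N) says that, for all valid ā, there is b with M(ā) ⇓ b and N(ā) ⇓ b.

IΣ₁ proves Tot(R) whenever R is defined by primitive recursion, including mutual recursion over arbitrary datatypes.

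**Lemma 5.1.** In a model of Ind(R), the numbers satisfy IΣ₁ and the code of every element is valid. Moreover, M(code t̄) ⇓ b implies code(M(t̄)) = b.

*Proof.* The first claim follows from Lemma 4.2 and (F2). By (F1), Σ₁ conditions on numbers are existential. A least invalid code therefore exists if there is any, and considering the components of its element gives a contradiction.

Fix a computation in the model. Call a record (f,ā,b) *wrong* if there are t̄ with code t̄ = ā and code(f t̄) ≠ b. Since R has finitely many symbols, the positions of wrong records are existentially definable. Suppose that there is a wrong record, and take the first, justified by a rule f p̄ → r.

The patterns are linear and pairing is injective. By exhaustiveness, therefore, t̄ = p̄(s̄) for elements s̄ whose codes are the assignment in the justification. Hence f t̄ = r(s̄). No earlier record is wrong, so induction on the term r gives code(r(s̄)) = b, a contradiction.

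The same induction on M proves the last claim. ∎

**Theorem 5.2.** Let R be a first-order program containing the prelude, and let φ be a first-order equation. Then

  IΣ₁ ⊢ Corr(φ) ⟹ φ has a cyclic proof ⟹ IΣ₁ + Tot(R) ⊢ Corr(φ).

If IΣ₁ ⊢ Tot(R), the three conditions are equivalent.

*Proof.* Suppose that IΣ₁ ⊢ Corr(M ≐ N). In any model of Ind(R), Lemma 5.1 gives code(M(t̄)) = code(N(t̄)) for all t̄. Since code is injective, the equation holds in that model. Theorem 4.6 gives a cyclic proof.

For the second implication, take a model of IΣ₁ + Tot(R). Given arguments match at most one rule, under at most one assignment. By induction on the position of a record, any two computations therefore agree on their common arguments.

Interpret each datatype by its valid numbers, and each defined symbol by ⇓. Interpret function types by codes of formal partial applications of symbols to valid numbers. The rules of R and exhaustiveness hold. By induction, the program's +, · and ∸ agree with those of the model.

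All domains and operations are Δ₁-definable, so existential formulas become Σ₁ and satisfy induction. By Lemma 4.2, this is a model of Ind(R). By Theorem 4.6, it satisfies φ, which says that Corr(φ) holds. ∎

Since Corr(φ) is Π₂, it is provable in IΣ₁ exactly when it is provable in primitive recursive arithmetic [22].

An **extension** of R may add datatypes and defined symbols, but adds no constructors to old datatypes and no rules for old symbols.

**Corollary 5.3 (Elimination of auxiliary functions).** Let R′ be an extension of R. Suppose that both are first-order and contain the prelude, and that IΣ₁ ⊢ Tot(R′). If a first-order equation over R has a cyclic proof over R′, or is a theorem of Ind(R′), then it has a cyclic proof over R.

*Proof.* By Theorems 4.6 and 5.2, IΣ₁ proves its correctness with respect to R′. Deleting the records for new symbols turns a computation of R′ into a computation of R. So IΣ₁ proves its correctness with respect to R, and Theorem 5.2 applies. ∎

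## 6 Width and the Grzegorczyk Hierarchy

In this section the program is 𝒜, and goals are first-order.

### 6.1 The Power of One Variable

Lemma 4.4 spends one traced variable on each use of induction. To obtain exact bounds, we must show that a single variable supports all of EA. We first merge any number of bounded inductions into one.

**Lemma 6.1.** T₁ proves every ∀∃ theorem of IE₁.

*Proof.* For an induction formula ∃ȳ≤t A(i,ȳ), use (Max) with

  J(i,ȳ) = i ≤ n ∧ ȳ ≤ t ∧ (i = 0 ∨ A(i,ȳ)).

As before, this implies the induction axiom. The zero tuple satisfies J, whatever the parameters are.

Let G(z̄) be an existential theorem of IE₁, and apply Lemma 4.3 over PA⁻, in the language of arithmetic. We obtain instances J₁, …, Jₘ, with variables w̄ⱼ = (iⱼ,ȳⱼ). Writing K for their conjunction, we have

  PA⁻ ⊢ K → G ∨ ⋁ⱼ ∃ȳ′ Jⱼ(S iⱼ,ȳ′).

The formula Jⱼ bounds w̄ⱼ by terms in z̄ and the earlier variables. Every term is bounded by a monotone polynomial. Hence there is a polynomial D(z̄) such that K implies iⱼ < D for all j. Put

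  Φ(q) = G ∨ ∃w̄₁ … w̄ₘ ( K ∧ q ≤ Σⱼ iⱼ·Dᵐ⁻ʲ ).

The zero tuples give Φ(0). Suppose that Φ(q) holds and G fails. Then some w̄ⱼ can be replaced by (S iⱼ,ȳ′). Do so, and reset all later tuples to zero. This preserves K and strictly increases the sum, so Φ(S q) holds.

Both premises of the induction rule have been proved in PA⁻. Thus T₁ ⊢ Φ(Dᵐ). Since K makes the sum less than Dᵐ, we obtain G. ∎

**Lemma 6.2.** Tₖ proves EAₖ for every k ≥ 1.

*Proof.* For a ≥ 2, PA⁻ proves the following.

- (a) Pell(a,0,0,1).
- (b) Pell(a,b,u,v) implies Pell(a, b+1, v, 2av−u).
- (c) If Pell(a,b+1,u,v) and b+1 < a−1, then u ≥ 1, Pell(a, b, 2au−v, u), and v ≥ (2a−1)u.

The equations and congruences are direct calculations. For the inequalities in (c), the congruence on u excludes u = 0. Then v·(2au−v) = u²−1 gives 0 ≤ 2au−v < u.

By (a), (b) and one application of the induction rule, T₁ ⊢ E. We cannot yet apply (F2), because Lemma 6.1 supplies only the ∀∃ theorems of IE₁.

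Let 𝔐 be the number structure of a model of T₁. By Lemma 6.1, IE₁ is consistent with the universal formulas true in 𝔐, with parameters. So 𝔐 has an extension 𝔑 ⊨ IE₁ in which it is existentially closed. Let 𝔎 consist of the elements of 𝔑 that lie below some element of 𝔐. This is an initial segment closed under the operations, and so it satisfies IE₁.

We claim that 𝔎 ⊨ E. Given a ≥ 2 and b in 𝔎, choose a′ > a+b+1 in 𝔐, and X, Y in 𝔐 with Pell(a′,b,X,Y). We run the sequence for a′ backwards in order to bound the sequence for a as it runs forwards. Precisely, we show in 𝔑, by bounded existential induction on i ≤ b, that

  ∃u,v,x,y ≤ Y ( Pell(a,i,u,v) ∧ Pell(a′,b−i,x,y) ∧ v·y ≤ Y ).

For i = 0, take (0,1,X,Y). For the step, apply (b) to (u,v) and (c) to (x,y). The new product is

  (2av−u)·x ≤ v·(2a′−1)·x ≤ v·y ≤ Y.

Since x ≥ 1, all the new witnesses are at most Y. At i = b we obtain a solution of Pell(a,b,u,v) below Y, which proves the claim.

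By (F2), 𝔎 ⊨ EA. By (F1), embeddings between models of EA preserve bounded formulas. As EA has Π₂ axioms, it is therefore preserved under unions of chains, and so it has ∀∃ axioms. These descend from 𝔎 to 𝔐, because 𝔐 is existentially closed in 𝔎. Hence T₁ ⊢ EA.

Finally, suppose that Tₖ ⊢ EAₖ. By (F1), the statement that the i-th iterate of eₖ is defined at x is equivalent to an existential formula. Tₖ proves its base case and its step, so Tₖ₊₁ proves that eₖ₊₁ is total. ∎

### 6.2 Bounding the Descent

**Lemma 6.3.** For k ≥ 1, an equation with a proof of width k over 𝒜 is a theorem of EAₖ.

*Proof.* Fix the proof, with vertex set V. Reason in EAₖ, and suppose that the goal has a counterexample whose values are at most b, where b ≥ 2. Variables of function type take formal partial applications as values, and have size 0.

Repeatedly take the first successor. Each step evaluates fixed terms or takes a predecessor. So, for a constant c, the numbers that occur within s steps are at most b^(cˢ). The resulting infinite run is therefore an elementary function of s and the initial values, and bounded induction shows that all its states are counterexamples.

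Let vₛ be the s-th checkpoint visited, and let āₛ ∈ ℕᵏ list the sizes of its marked variables, padded with zeros. We order tuples componentwise.

*Step 1: there are no s < s′ with vₛ = vₛ′ and āₛ ≤ āₛ′.*

The size-change graphs of non-empty paths in the proof form a fixed finite set, closed under composition. By bounded induction, each segment of the run respects a graph in this set.

Each graph from a checkpoint v to itself has a cycle of arcs x₀ → x₁ → … → xₙ = x₀ through marked variables, with at least one strict arc. To verify this finite fact, repeat forever a path with that graph, and apply the pigeonhole principle to the trace given by Definition 2.2.

If āₛ ≤ āₛ′, each arc gives āₛ(xᵢ) ≥ āₛ′(xᵢ₊₁) ≥ āₛ(xᵢ₊₁). One of these inequalities is strict, which is a contradiction.

*Step 2: a decreasing rank.*

Let Dₛ be the set of pairs (v,ā) in V × (ℕ ∪ {∞})ᵏ for which no r < s has vᵣ = v and āᵣ ≤ ā. It is downward closed. By Step 1, (vₛ,āₛ) lies in Dₛ but not in Dₛ₊₁.

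The *dimension* of a pair is its number of infinite coordinates. A member of Dₛ is *essential* if replacing any one finite coordinate by ∞ takes it out of Dₛ. Let nⱼ(s) count the essential members of dimension j.

The finite coordinates of an essential member are smaller than the largest entry of the earlier āᵣ. So there is an increasing elementary function g with nⱼ(s) ≤ g(s) for all s ≥ b. Also nₖ(s) ≤ |V|.

The tuple (nₖ, …, n₀) decreases lexicographically at every step. To see this, let j be the largest dimension of a pair removed from Dₛ. Nothing changes in higher dimensions, so the higher counts stay the same, and no surviving pair of dimension j changes its status. A removed pair of dimension j was essential, since otherwise a pair of dimension j+1 above it would also have been removed. Thus nⱼ decreases.

*Step 3: the rank cannot decrease forever.*

Put h₀(s) = s + g(s) + 1, and let hⱼ₊₁(s) be the result of applying hⱼ to s, g(s)+1 times. Each hⱼ is bounded by a fixed iterate of eⱼ₊₁, and is provably total in EAⱼ₊₁.

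We claim that, for j < k and s ≥ b, the prefix (nₖ, …, nⱼ₊₁) is strictly smaller at hⱼ(s) than at s. Otherwise it is constant on that interval. Then nⱼ decreases g(s)+1 times there: by Step 2 if j = 0, and by the claim for j−1 if j > 0. This contradicts nⱼ(s) ≤ g(s). For each fixed j, the argument uses only induction bounded by hⱼ(s).

For j = k−1, the claim says that each application of hₖ₋₁ decreases nₖ. Applying it |V|+1 times gives a contradiction. As |V| is a fixed number, these applications are available in EAₖ. ∎

**Theorem 6.4.** For every k ≥ 1, a first-order equation over 𝒜 has a cyclic proof of width k if and only if it is a theorem of EAₖ.

*Proof.* Combine Lemmas 6.2 and 4.5 with Lemma 6.3. ∎

**Corollary 6.5.** Over 𝒜:

1. There are equations φ₁, φ₂, …, all in the same finite set of variables, such that φₖ has a proof of width k+1 but none of width k. Every proof of φₖ therefore has a vertex with more than k variables in its environment.
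2. Some valid equation is provable by induction on ∀∃ formulas but has no cyclic proof.

*Proof.* By (F1), the statement "EAₙ is consistent", with n free, is equivalent in EA to ∀x̄ A(n,x̄) for some quantifier-free A. Let φₖ be ⌜A(k,x̄)⌝ ≐ 0. Part 1 follows from Theorem 6.4, (F4) and Gödel's second incompleteness theorem.

For part 2, express the consistency of IΣ₁ in the same way. By (F1) and (F2), induction on ∀∃ formulas gives Π₂-induction, so it proves this equation by (F4). A cyclic proof would have some finite width k, and IΣ₁ contains EAₖ, so Gödel's theorem excludes one. ∎

## 7 A Limitation at Higher Order

The proof of Theorem 5.2 replaces every argument by its code. A function argument has no code, and a lemma can inspect it only through a bounded number of calls. We show that this obstacle cannot be avoided.

Let π reverse the binary digits that follow the leading 1 of a number, with π(0) = 0. It is an involution that preserves every interval [0,2ⁿ). Let R₀ contain:

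- the datatypes Nat and Bool, and the prelude;
- xor, and a zero test, so that the type Nat → Bool has a closed term;
- the usual primitive recursive definitions of π and of pow n = 2ⁿ;
- the following two functions, of type Nat → (Nat → Bool) → Bool.

```
par 0 p → False      par (S i) p → xor (p i)     (par i p)
rap 0 p → False      rap (S i) p → xor (p (π i)) (rap i p)
```

**Theorem 7.1.** The valid equation

  par (pow n) p ≐ rap (pow n) p

has no cyclic proof in any extension of R₀ by first-order symbols, even if all valid first-order equations may be used as axioms. It has a cyclic proof once one further structurally recursive higher-order function is added.

*Proof.* Suppose that there is a proof in such an extension. We construct an infinite run of counterexamples in an interpretation that has one faulty rule instance, moving the fault whenever the run is about to inspect it.

*Tables.* Let 𝐩 be a formal value of type Nat → Bool. The other values are closed constructor terms and partial applications of symbols to them. A *table* assigns Booleans to the *cells* 𝐩(i), par(i) and rap(i), for i ∈ ℕ, with par(0) = rap(0) = False.

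Given a table and an assignment of values to variables, evaluate terms from the inside out. The applications 𝐩 i, par i 𝐩 and rap i 𝐩 read the corresponding cells. Every other full application involves only closed terms, and is evaluated by the program. Each application in a term reads at most one cell.

All instances of the program's rules hold, except possibly the *constraints*

  αᵢ: par(i+1) = 𝐩(i) xor par(i),  βᵢ: rap(i+1) = 𝐩(π i) xor rap(i).

Every cell other than par(0) and rap(0) occurs in exactly two constraints. Regard it as an edge between them. If exactly one constraint fails, then flipping the cells along a path starting there moves the failure to the other end of the path.

*Rows and columns.* The *terms of an inference* are the sides of its conclusion, the intermediate terms of its reductions and, for (Subst), the sides of the continuation and all the θ(y). Let s ≥ 1 bound the total number of applications in the terms of any one inference. Choose m = 2ʰ > 2s.

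For a < m, define *row a* to consist of the αᵢ with m² + am ≤ i < m² + (a+1)m. Define *column a* in the same way from the βᵢ. Each row and each column is connected. Writing rev for the reversal of h binary digits, we have

  π(m² + am + b) = m² + rev(b)·m + rev(a)  for a, b < m.

So every row is joined by an edge to every column.

We maintain a table, and a set Z of at most s *frozen* cells. A row or column is *clean* if none of its constraints contains a frozen cell. Our invariant is that exactly one constraint fails, and that it lies in a clean row.

While |Z| < s, we can freeze any further cell c without changing the cells in Z. A cell touches at most two rows or columns, so some row and some column are clean for Z ∪ {c}. Move the failure along its present row, through that column, and into that row. This path avoids Z. Then freeze c at its resulting value.

*The run.* Initially, let par(i) be True exactly when i > m², and let all other cells be False. Only the first constraint of row 0 fails. Assign 2h+1 to n and 𝐩 to p. The goal reads par(2m²) and rap(2m²), and it is false. Freeze these two cells; row 0 is clean.

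Suppose now that the current equation is false, and that Z consists of the cells it reads. Evaluate all the terms of its inference, freezing each cell just before it is read. This uses at most s cells, and it never changes a value that has already been read.

Every rule instance used in a reduction now holds. Indeed, a redex par (S i) 𝐩 reads a cell of αᵢ, and the failing constraint has no frozen cell. The same applies to rap. The inference is therefore locally sound, and we obtain a successor counterexample. Its equation reads only frozen cells. Unfreeze all the others, and continue.

The run never reaches (Refl). Nor does it reach a valid first-order axiom, whose evaluation does not involve 𝐩. It is therefore infinite. A trace along it with infinitely many progress points would give an infinite descending sequence of finite constructor terms. So the proof cannot exist.

*The auxiliary function.* Write [b] for dif(b,False), which is 1 for True and 0 for False. Add the rules

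```
tab 0 p → 0          tab (S j) p → tab j p + [p j] · pow j
```

By Theorem 4.6, it suffices to reason in a model of Ind for the extended program. Lemma 5.1 applies to its first-order part, so the numbers satisfy IΣ₁, and pow and π agree with their arithmetic definitions. By (F1), the induction formulas below are existential.

Induction on j, with parameter i, shows that tab j p < 2ʲ and that, if i < j, bit i of tab j p is [p i]. Let c = tab 2ⁿ p, and write cᵢ for its bits. Induction on j ≤ 2ⁿ then gives, modulo 2,

  [par j p] ≡ Σ_{i<j} cᵢ  and  [rap j p] ≡ Σ_{i<j} c_{π(i)}.

IΣ₁ proves that π permutes [0,2ⁿ), and that permuting a finite sum does not change it. Taking j = 2ⁿ gives the equation. ∎

*Remark.* The lower bound uses the λ-free term language of [17]. It shows that some higher-order definition must be added, but not that this definition must be recursive.

## 8 Related Work and Conclusion

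The comparison of cyclic and inductive proofs has mostly been carried out in predicate logic. Simpson [25] and Berardi and Tatsuta [6] proved equivalences in the presence of arithmetic. Leigh and Wehr [21] and Grotenhuis and Otten [14] give direct translations into inductive proofs, and Beklemishev, Shamkanov and Smirnov [3] give cyclic systems for fragments of arithmetic.

The closest result to ours is due to Das [10]. Its lowest case says that cyclic proofs made of Δ₀ sequents yield exactly the Π₁ theorems of IΣ₁. The gadgets of Lemma 4.5 adapt his idea of turning quantified hypotheses into open premises. His sequents have connectives and bounded quantifiers, and his traces follow inequalities. Our proofs use only unconditional equations and variable traces, apply to programs over arbitrary datatypes, and account for the number of variables traced.

Shamkanov [23] has recently given a cyclic version of Goodstein's equational calculus [13], and proved it equivalent to primitive recursive arithmetic. That system has a symbol for every primitive recursive function, and it forbids instantiation inside cycles. Theorem 5.2 shows that, when cycles may instantiate their lemmas as in CycleQ, three defined functions give the same strength for equations in their language.

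Hetzl and Vierling [16] characterise clause set cycles by a restricted existential induction rule. They also use the Grzegorczyk hierarchy to separate nestings of that rule. The correspondence between nested Σ₁ induction rules and this hierarchy, over EA, is classical [2, 22]. Theorem 6.4 starts from the seven arithmetic rules rather than from EA, and its upper bound covers arbitrary size-change proofs.

Several of our tools are borrowed. Kaye's work on Diophantine induction [18] is the arithmetical basis of Sections 5 and 6. Lemma 3.2 follows the theory of discriminator varieties [7], and the encoding of connectives goes back to Goodstein. The counter in Lemma 6.1 resembles the local search argument of Buss and Krajíček [8]. Lemma 6.3 is related to Ben-Amram's analysis of size-change termination [4] and to known bounds for Dickson's lemma [11]. Theorem 7.1 uses Tseitin's parity constraints [26] and the kind of game that characterises resolution width [1].

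For designers of provers, the results separate two kinds of invention. Given the prelude, a first-order program that terminates provably in IΣ₁ needs neither conditional lemmas nor new primitive recursive functions, although it may need lemmas with arbitrarily many variables. A higher-order program may need a new definition, however good the supply of lemmas. It remains open how much longer proofs must become when auxiliary functions are eliminated.
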